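\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,cite,fullpage}
\usepackage[mathscr]{eucal}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\ten}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\tL}{\ten{L}}
\newcommand{\tH}{\ten{H}}
\newcommand{\tZ}{\ten{Z}}
\newcommand{\tM}{\ten{M}}
\newcommand{\tN}{\ten{N}}
\newcommand{\tX}{\ten{X}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\PTc}{\mathcal{P}_{T^\perp}}
\newcommand{\PO}{\mathcal{P}_\Omega}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{The Trade-off between Samples and Computation\\ in Exact Robust Tensor Completion}
\author{Claude}
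\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many corrupted entries are needed to recover a low-rank tensor exactly with a given amount of computation. We consider $n\times\cdots\times n$ tensors of any order $d\ge3$ and a hierarchy of semidefinite programs whose $\ell$-th level has size $n^{O(\ell)}$. For every $d\le\ell\le n$, we prove that level $\ell$ recovers any incoherent tensor of bounded multilinear rank exactly from
\[
O\big(n\,(n/\ell)^{d/2-1}\log n\big)
\]
random entries, when any fixed fraction below one half of them is grossly corrupted at random. The bound runs from $n^{d/2}\log n$ in polynomial time down to $n\log n$. We show that it is tight for the hierarchy at every level, up to logarithmic factors. It is polynomial in the rank and the coherence, and it involves no condition number and no orthogonality or randomness of the factors. The same program withstands an optimal order of adaptive errors in every slice. Applied to samples of an arbitrary tensor, it comes within a factor $1+\eps$ of the $\ell_1$ error of the best incoherent low-rank approximation, with no additive term. The proof turns sum-of-squares refutations of random parity constraints, which have additive error, into bounds with relative error.
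\end{abstract}

\section{Introduction}\label{sec1}

For low-rank matrices, statistical and computational efficiency go together. One convex program recovers an incoherent matrix exactly from a number of entries close to its degrees of freedom~\cite{CR}. It continues to do so when a constant fraction of these entries is corrupted~\cite{CLMW,Li}, and its guarantee does not depend on the singular values.

For multidimensional arrays the picture is incomplete. Jiang and Ng~\cite{JN} extended robust completion to third-order tensors of low tubal rank. Their guarantee, like those based on unfoldings~\cite{Huang}, needs at least of order $n^2$ entries of an $n\times n\times n$ tensor. Yet a tensor of bounded CP or multilinear rank has only $O(n)$ degrees of freedom. For such tensors of order $d$, the standard polynomial-time methods need about $n^{d/2}$ entries, and Barak and Moitra~\cite{BM} traced this barrier to random systems of parity ($d$-XOR) constraints.

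For parity constraints the barrier is one end of a curve. In time $n^{O(\ell)}$ one can refute random systems with about $n(n/\ell)^{d/2-1}$ constraints~\cite{RRS,GKM,HKM}. Noisy planted parity is the simplest case of robust tensor completion, in which the tensor has rank one and entries $\pm1$. It is natural to ask whether \emph{all} incoherent low-rank tensors can be recovered \emph{exactly} along the same curve. Refutation does not answer this directly, because it gives an additive error. For a real tensor there is nothing to round to, and some components may be far smaller than that error.

This paper answers the question affirmatively. We minimize a level-$\ell$ relaxation of a tensor nuclear norm plus an $\ell_1$ loss, and prove exact recovery along the whole curve, for every order, in the presence of both random and adaptive gross errors. A lower bound shows that no level of the hierarchy does substantially better.

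The proof has two ingredients. First, we reduce exact recovery to a single Rademacher average, taken in a norm adapted to the unknown tensor. No dual certificate is constructed. Second, we bound this average by splitting each pseudo-measure with a polynomial weight. On the part far from the true subspaces, an additive error is already a relative error. On the part near them, terms of degree three or more in the deviation are controlled by expansion of the sample alone.

Section~\ref{sec2} reviews related work, and Section~\ref{sec3} defines the hierarchy. Section~\ref{sec4} states the results. The recovery theorem is proved in Section~\ref{sec5}, and Section~\ref{sec6} explains how the program is solved. The lower bounds are proved in Section~\ref{sec7}, and Section~\ref{sec8} concludes.

\section{Related Work}\label{sec2}

In this section sample sizes are quoted for bounded rank and coherence, without logarithmic factors.

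\subsection{Tensor Completion}

Matrix completion applied to the most nearly square unfolding uses $n^{\lceil d/2\rceil}$ entries~\cite{Mu}, and the t-SVD approach uses $n^2$ for $d=3$~\cite{ZA}. Yuan and Zhang proved exact recovery from $n^{3/2}$ entries, by the tensor nuclear norm for $d=3$~\cite{YZ1} and by incoherent variants of it for every $d$~\cite{YZ2}. Max-type norms give approximate recovery from about $n$ entries~\cite{GPY}. These tensor norms are not known to be efficiently computable.

Barak and Moitra~\cite{BM} obtained approximate recovery from $n^{3/2}$ entries for $d=3$ by bounding the Rademacher complexity of a sum-of-squares relaxation. Foster and Risteski~\cite{FR} proved fast agnostic rates for the square loss. Exact recovery by such relaxations was proved by Potechin and Steurer~\cite{PS} for orthogonal components and by Kivva and Potechin~\cite{KP} for random components. Nonconvex methods also work from $n^{3/2}$ entries when $d=3$, under conditioning assumptions~\cite{XY,LM,Tong}.

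\subsection{Tensor Recovery under Gross Errors}

Convex programs that correct gross errors have been analyzed for sums of nuclear norms~\cite{Huang}, for the tubal nuclear norm~\cite{Lu,JN}, and, with all entries observed, for the tensor nuclear norm~\cite{GJL}. Riemannian methods are studied in~\cite{CLX}. For sign tensors of rank one, recovery from noisy entries along the subexponential curve was obtained by Basu, Hsieh, Lin and Manohar~\cite{BHLM}. The curve itself comes from work on refutation~\cite{RRS,WAM,GKM,HKM}, where it nearly matches sum-of-squares lower bounds~\cite{Gri,Sch,KMOW}.

\section{The Sum-of-Squares Framework}\label{sec3}

The order $d\ge3$ is fixed, and $c,C$ denote positive constants depending only on $d$. Tensors are indexed by $\omega\in[n]^d$. A \emph{slice} is a set $\{\omega:\omega_a=i\}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, while $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For $x=(x^1,\dots,x^d)$ with $x^a\in\R^n$, we write
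\[
x^{\otimes}=x^1\otimes\cdots\otimes x^d,\qquad \tZ(x)=\langle\tZ,x^\otimes\rangle,\qquad e(x)=\frac1d\sum_{a=1}^d\|x^a\|^2 .
\]
Fix a parameter $\nu\in[1/n,1]$. The polynomials $1-\|x^a\|^2$ and $\nu-(x^a_i)^2$ are called \emph{generators}.

\begin{definition}[Pseudo-measure]
Let $\Sigma_t$ be the set of finite sums of polynomials $q^2g_1\cdots g_j$, where $j\ge0$, the $g_i$ are generators (repetitions allowed), and $\deg q+j\le t$. Write $p\preceq_t p'$ if $p'-p\in\Sigma_t$. A \emph{level-$\ell$ pseudo-measure} is a linear functional $\pE$ on polynomials of degree at most $2\ell$ that is nonnegative on $\Sigma_\ell$. Its mass $\pE1$ is not normalized.
\end{definition}

Two rules will be used repeatedly. Since $\Sigma_t\Sigma_{t'}\subseteq\Sigma_{t+t'}$, inequalities of the form $0\preceq p\preceq p'$ can be multiplied, and their levels add. Also, a nonnegative quadratic form in polynomials of degree at most $t$ lies in $\Sigma_t$. In particular, for vectors $u,v$ of such polynomials, a matrix $A$ and $\alpha>0$,
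\begin{equation}\label{amgm}
\pm2u^\top Av\preceq_t\|A\|\big(\alpha\|u\|^2+\alpha^{-1}\|v\|^2\big).
\end{equation}
When the subscript is omitted, the level is at most $d$.

\begin{definition}[Level-$\ell$ nuclear norm]
For $\ell\ge d$, let
\[
\|\tL\|_{(\ell)}=\inf\big\{\pE\,e:\ \pE\text{ is a level-$\ell$ pseudo-measure with }\pE\,x^\otimes=\tL\big\}.
\]
\end{definition}

\begin{remark}
This is a norm. It is finite, as point masses at $(\pm\sqrt\nu e_{\omega_1},\sqrt\nu e_{\omega_2},\dots,\sqrt\nu e_{\omega_d})$ show, where the $e_i$ are the standard basis vectors. It is sublinear, and it is even by the substitution $x^1\mapsto-x^1$. For unit vectors $u^a$ we have $\pm2\prod_a\langle u^a,x^a\rangle\preceq\|x^1\|^2+\|x^2\|^2$. Averaging over pairs of modes gives
\begin{equation}\label{lowernorm}
\|\tL\|_{(\ell)}\ge|\tL(u^1,\dots,u^d)|.
\end{equation}
\end{remark}

The definition is a variant of those in~\cite{BM,PS}. It combines the coordinate bounds of the former with a moment objective like that of the latter.

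\section{Theoretical Analysis}\label{sec4}

The data are drawn from
\[
\tX=\tL_0+\ten{E}_0+\tN_0 .
\]
Here $\tL_0$ is a fixed low-rank tensor and $\tN_0$ is an arbitrary fixed tensor, equal to zero in the exact recovery problem. The entries of $\ten{E}_0$ are independent, and each is nonzero with probability at most $\gamma<1/2$. Their laws are otherwise arbitrary and may depend on the position and on $\tL_0$. The observed set $\Omega$ contains each index with probability $\rho$, independently of everything else. We put $m=\rho n^d$, so that a slice has $m/n$ observations on average.

Finally, an adversary with \emph{budget} $w$ sees $\Omega$ and all the tensors above. It overwrites a set of observed entries that meets every slice in at most $w$ positions. Call the resulting data $\ten{Y}$. With $\PO$ denoting restriction to $\Omega$, we solve
\begin{equation}\label{prog}
\min_{\tL,\,\ten{E}}\ \|\tL\|_{(\ell)}+\lambda\|\ten{E}\|_1\quad\text{s.t.}\quad\PO(\tL+\ten{E})=\PO(\ten{Y}).
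\end{equation}

\subsection{Tensor Incoherence Conditions}

Let $U_a$ be the span of the mode-$a$ fibers of $\tL_0$, and let $P_a$ be the orthogonal projection onto $U_a$.

\begin{definition}
For $1\le\mu\le n/r$, the tensor $\tL_0$ is \emph{$(\mu,r)$-incoherent} if, for every mode $a$,
\[
\dim U_a\le r\qquad\text{and}\qquad\max_i\|P_ae_i\|^2\le\mu r/n .
\]
\end{definition}

This is the standard incoherence condition, and it is our only assumption on $\tL_0$. The dimension bound holds in particular for CP rank at most $r$. From now on, unless stated otherwise, $\nu=\mu r/n$.

\subsection{Main Results}

\begin{theorem}\label{main}
There are $C_0,c_0>0$, depending only on $d$, with the following property. Let $\tL_0$ be $(\mu,r)$-incoherent, $d\le\ell\le n$, $0<\eps\le1-2\gamma$ and $\lambda=10\nu^{d/2}/(\eps\rho)$. Suppose that
\begin{equation}\label{budget}
w\le\frac{c_0\,\eps}{(\mu r)^{d-1}}\cdot\frac mn ,
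\end{equation}
and that at least one of the following holds:
\begin{align}
m&\ge C_0\Big(\frac{(\mu r)^d}{\eps}\Big)^{\max(d,12)}\,n\Big(\frac n\ell\Big)^{d/2-1}\log n,\label{condA}\\
m&\ge C_0\,\eps^{-2}(\mu r)^d\,n^{d/2}\log n.\label{condB}
\end{align}
Then with probability at least $1-n^{-10}$, whatever the adversary does, every minimizer $\widehat{\tL}$ of~\eqref{prog} satisfies
\begin{equation}\label{stable}
\|\widehat{\tL}-\tL_0\|_1\le\frac{3}{1-2\gamma}\|\tN_0\|_1 .
\end{equation}
In particular, if $\tN_0=0$, then $\tL_0$ is the unique minimizer. If $\gamma=0$, then on the same event
\begin{equation}\label{agn}
\|\tX-\widehat{\tL}\|_1\le(1+\eps)\|\tX-\tL_0\|_1 .
\end{equation}
\end{theorem}

We record two special cases.

\begin{corollary}[Exact recovery]\label{cor1}
Fix $\mu$, $r$ and $\gamma<1/2$, and let $\tN_0=0$. For every $\delta\in[0,1]$, a semidefinite program of size $\exp(O(n^\delta\log n))$ recovers any $(\mu,r)$-incoherent tensor exactly, with probability at least $1-n^{-10}$, from an expected number
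\[
O\big(n^{1+(1-\delta)(d/2-1)}\log n\big)
\]
of entries. In addition to the random errors, a small constant fraction of the observations in every slice may be corrupted adaptively.
\end{corollary}

\begin{corollary}[Relative error for arbitrary tensors]\label{cor2}
Let $\tX$ be any fixed tensor and $0<\eps\le1$. Choose $\ell,\lambda,w,m$ as in Theorem~\ref{main}. With probability at least $1-n^{-10}$,
\[
\|\tX-\widehat{\tL}\|_1\le(1+\eps)\min\big\{\|\tX-\tL\|_1:\ \tL\text{ is $(\mu,r)$-incoherent}\big\}.
\]
\end{corollary}

The estimate in Corollary~\ref{cor2} need not have low rank. The next theorem shows that the dependence on $n$ and $\ell$ in~\eqref{condA} is tight up to logarithmic factors. It also shows that~\eqref{budget}, with $\eps=1-2\gamma$, is tight up to a constant.

\begin{theorem}\label{lower}
\textup{(a)} There is $c>0$ such that the following holds for all large $n$. Let $\tL_0$ be the all-ones tensor, observed without errors, and suppose that $\ell\ge d$ and
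\[
m\le c\,n\Big(\frac{n}{\ell\log n}\Big)^{d/2-1}.
\]
With probability at least $0.9$, there is no choice of $\lambda>0$ and $\nu\in[1/n,1]$ for which $\tL_0$ is the unique minimizer of~\eqref{prog}.

\textup{(b)} Suppose that $n/(\mu r)$ is an integer, $\tN_0=0$ and $w\ge4(1-2\gamma)(\mu r)^{1-d}m/n$. For every estimator there are a $(\mu,r)$-incoherent tensor, a law of $\ten{E}_0$ and an adversary for which exact recovery has probability at most $5/8$.
\end{theorem}

\subsection{Connections with Prior Work}

A third-order tensor of multilinear rank at most $r$ has tubal rank at most $r$. On this class, for bounded $\mu r$, Theorem~\ref{main} replaces the $n^2\log^2n$ entries of~\cite{JN} by $n^{3/2}\ell^{-1/2}\log n$. It does not cover all tensors of low tubal rank, which have of order $n^2$ degrees of freedom.

The main new statement is~\eqref{condA}. We know of no published guarantee of exact recovery for general incoherent tensors along this curve, even without errors. For even $d$ and small $\gamma$, exact recovery under~\eqref{condB} from random errors follows, up to a logarithm, by applying~\cite{Li} to the square unfolding. For odd $d$ that reduction loses a factor $\sqrt n$. The results of~\cite{PS,KP} have a better, linear, dependence on the rank, but they concern uncorrupted entries and special factors.

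Two standard conjectures suggest that our bounds cannot be much improved by other algorithms. First, when $\mu=r=1$ and the errors are sign flips, the problem is noisy planted $d$-partite XOR. There the exponents of Corollary~\ref{cor1} are believed to be optimal. Second, the exponent of $\mu r$ in~\eqref{condB} is tied to hypergraphic planted clique~\cite{LZ}, by the argument Chen~\cite{Chen} gave for matrices. Take a uniformly random $0/1$ tensor with a planted all-ones block of side $k$, and keep each $1$ with probability $2/3$. This is our model with $r=1$, $\mu=n/k$, $\rho=1$ and $\gamma=1/3$. A polynomial-time method with exponent smaller than $d$ would find blocks of side $n^{1/2-\delta}$ for some $\delta>0$. None of our theorems relies on these conjectures.

\section{Proof of Theorem~\ref{main}}\label{sec5}

We show directly that the objective increases away from $\tL_0$. The use of symmetrization and contraction for sampled $\ell_1$ norms and Lipschitz losses is classical~\cite{LT,ACL}. The work lies in choosing the norm in which they are applied and in bounding the resulting average.

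\subsection{Sampling Scheme and Model Randomness}

Put $D=m/n$. Let $\tM$ be the tensor with independent uniform signs on $\Omega$ and zeros elsewhere. We use four standard tools.

\emph{Matrix Bernstein inequality}~\cite[Theorems 4.1.1 and 6.1.1]{Tropp}. Let $X_j$ be independent centered $N_1\times N_2$ matrices with $\|X_j\|\le b$, and let $v$ be the larger of $\|\sum\E X_jX_j^\top\|$ and $\|\sum\E X_j^\top X_j\|$. Then
\begin{equation}\label{bern}
\E\Big\|\sum X_j\Big\|\le\sqrt{2v\log(N_1+N_2)}+\tfrac13b\log(N_1+N_2).
\end{equation}
For fixed matrices multiplied by independent uniform signs, the second term can be dropped. Applied to diagonal or block diagonal matrices, \eqref{bern} also bounds maxima of sums.

\emph{Contraction}~\cite[Theorem 4.12]{LT}. If $\psi_j$ are $1$-Lipschitz with $\psi_j(0)=0$ and $\xi_j$ are independent uniform signs, then $\E\sup_z|\sum\xi_j\psi_j(z_j)|\le2\,\E\sup_z|\sum\xi_jz_j|$ over any bounded set.

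\emph{Talagrand's inequality}~\cite[Theorem 4]{Mas}. Let $V=\sup_f|\sum_j(f(X_j)-\E f(X_j))|$ for independent $X_j$ and a separable class with $|f|\le b$ and $\sum_j\operatorname{Var}f(X_j)\le v$. Then $V\le2\E V+C(\sqrt{vu}+bu)$ with probability at least $1-e^{-u}$.

\emph{Decoupling.} For independent centered $\xi_i$, an independent copy $\xi'$, vectors $a_{ij}$ and any seminorm,
\begin{equation}\label{dec}
\E\Big\|\sum_{i\ne j}\xi_i\xi_ja_{ij}\Big\|\le4\,\E\Big\|\sum_{i,j}\xi_i\xi'_ja_{ij}\Big\|.
\end{equation}
Indeed, the left sum is four times the average, over subsets $I$, of its part with $i\in I$ and $j\notin I$. That part has the law of a conditional expectation of the right sum.

\subsection{Supporting Lemmas}

Let $Q_a=I-P_a$. For $J\subseteq[d]$, let $\Pi_J$ act by $Q_a$ in the modes $a\in J$ and by $P_a$ in the other modes. Following~\cite{YZ1,YZ2}, set
\[
\PT=\sum_{|J|\le1}\Pi_J,\qquad\PTc=\sum_{|J|\ge2}\Pi_J .
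\]
The polynomial $s(x)=\frac1d\sum_a\|Q_ax^a\|^2$ measures the distance from the true subspaces. Define
\[
\Gamma(\tH)=\inf\big\{\pE s:\ \PTc\,\pE x^\otimes=\PTc\tH\big\},\qquad
\Psi(\tH)=\|\tH\|_1+\nu^{-d/2}\,\Gamma(\tH),
\]
where $\pE$ ranges over level-$\ell$ pseudo-measures. As in Section~\ref{sec3}, $\Gamma$ is a finite seminorm, so $\Psi$ is a norm. We denote its dual norm by $\Psi^*$.

For a given $J$, define $y=(y^1,\dots,y^d)$ by $y^a=Q_ax^a/(2\sqrt\nu)$ for $a\in J$ and $y^a=P_ax^a/(2\sqrt\nu)$ otherwise. Incoherence gives $(P_ax^a)_i^2\preceq_1\nu\|x^a\|^2\preceq_1\nu$. Hence $(Q_ax^a)_i^2\preceq_12(x_i^a)^2+2(P_ax^a)_i^2\preceq_14\nu$. We therefore have
\begin{equation}\label{basic}
(y^a_i)^2\preceq_11,\qquad\|y^a\|^2\preceq_1\frac1\nu,\qquad0\preceq_1s\preceq_11,\qquad
\|y^a\|^2\preceq_1\frac{ds}{\nu}\preceq_1dns\quad\text{for }a\in J.
\end{equation}
Let $b_J(\tZ)$ be the least $b\ge0$ such that $|\pE\tZ(y)|\le b\,\pE s$ for all level-$\ell$ pseudo-measures. Since $\langle\tZ,\Pi_Jx^\otimes\rangle=(4\nu)^{d/2}\tZ(y)$, we have
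\[
\langle\tZ,\tH\rangle\le\|\PT\tZ\|_\infty\|\tH\|_1+(4\nu)^{d/2}\sum_{|J|\ge2}b_J(\tZ)\,\Gamma(\tH).
\]
Consequently,
\begin{equation}\label{dual}
\Psi^*(\tZ)\le\|\PT\tZ\|_\infty+(2\nu)^d\sum_{|J|\ge2}b_J(\tZ).
\end{equation}

\begin{lemma}\label{growth}
For every $\tH$, we have $\|\tL_0+\tH\|_{(\ell)}-\|\tL_0\|_{(\ell)}\ge\nu^{d/2}\big(\Psi(\tH)-2\|\tH\|_1\big)$.
\end{lemma}

\begin{lemma}\label{sparse}
If $\Lambda\subseteq[n]^d$ meets every slice in at most $w$ positions, then $\sum_{\omega\in\Lambda}|\tH_\omega|\le Cw\nu^{d-1}\Psi(\tH)$ for every $\tH$. In particular, $\|\tH\|_\infty\le C\nu^{d-1}\Psi(\tH)$.
\end{lemma}

\begin{lemma}\label{low}
If $\ell\ge d$, $|J|\ge2$ and $\rho n^{d/2}\ge\log n$, then $\E\,b_J(\tM)\le C\nu^{-d/2}\sqrt{\rho n^{d/2}\log n}$.
\end{lemma}

\begin{lemma}[Additive error]\label{add}
Let $d\le t\le n$, and write $m=M\,n(n/t)^{d/2-1}\log n$ with $M\ge1$. There is a random variable $\Phi$ with $\E\Phi\le CmM^{-1/4}$ such that $|\pE\tM(y)|\le\Phi\,\pE1$ for every $J$ and every level-$2t$ pseudo-measure.
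\end{lemma}

These lemmas are proved in Appendices~\ref{appA}--\ref{appC}. Lemma~\ref{add} is a form of the refutation bound of~\cite{GKM,HKM}. We include a short proof of the version we need.

\subsection{From Additive to Relative Error}

Lemma~\ref{add} bounds $\pE\tM(y)$ by the mass $\pE1$. Exact recovery requires a bound by $\pE s$, which may be arbitrarily smaller. The following lemma supplies it and is the main step.

\begin{lemma}[Relative error]\label{rel}
Let $0<\tau\le r^{2-d}$, $k=\lceil\tau^{-2}\rceil$ and $t=\lfloor\ell/4\rfloor$. Suppose that $4(k+d)\le\ell\le n$ and $m\ge\tau^{-12}n(n/t)^{d/2-1}\log n$. Then $\E\,b_J(\tM)\le C\tau m$ whenever $|J|\ge2$.
\end{lemma}

\begin{proof}
The hypothesis gives $D\ge\log n$ and $\sqrt{D\log n}\le\tau^6D$. We may permute the modes.

\emph{Case $J=\{1,2\}$.} For $a\ge3$, expand $P_ax^a$ in an orthonormal basis $(u^a_j)$ of $U_a$. The coordinates of these vectors are at most $\sqrt\nu$ in absolute value. We obtain
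\[
\tM(y)=\sum_{j=(j_3,\dots,j_d)}\zeta_j\,(y^1)^\top R_j\,y^2,\qquad\zeta_j=\prod_{a\ge3}\langle u^a_{j_a},x^a\rangle,
\]
where $R_j=\sum_\omega\tM_\omega\beta_{j,\omega}e_{\omega_1}e_{\omega_2}^\top$ with fixed weights $|\beta_{j,\omega}|\le1$. Since $\zeta_j^2\preceq1$, inequalities~\eqref{amgm} and~\eqref{basic} give $b_J(\tM)\le dn\sum_j\|R_j\|$. There are at most $r^{d-2}\le1/\tau$ terms, and $\E\|R_j\|\le C\sqrt{D\log n}$ by~\eqref{bern}. Hence $\E b_J(\tM)\le C\tau^5m$.

\emph{Case $J\supseteq\{1,2,3\}$.} We first derive a bound that ignores the signs of $\tM$. By~\eqref{amgm} and~\eqref{basic}, for each $\omega$,
\[
\pm2\prod_ay^a_{\omega_a}\preceq\tau^{-1}(y^1_{\omega_1})^2(y^2_{\omega_2})^2+\tau(y^3_{\omega_3})^2 .
\]
Let $\Delta$ be the largest number of observations in a slice. Let $B_{ij}$ count the $\omega\in\Omega$ with $(\omega_1,\omega_2)=(i,j)$, and put $B'=B-\E B$. Every entry of $\E B$ equals $D/n$. By~\eqref{bern}, $\E\Delta\le CD$ and $\E\|B'\|\le C\sqrt{D\log n}$.

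For $a=1,2$, the vector $z^a=((y^a_i)^2)_i$ satisfies $\|z^a\|^2\preceq\|y^a\|^2\preceq dns$. Therefore
\[
(z^1)^\top Bz^2=\frac Dn\|y^1\|^2\|y^2\|^2+(z^1)^\top B'z^2\preceq d^2m\,s^2+dn\|B'\|\,s .
\]
Summing over $\omega\in\Omega$ yields
\begin{equation}\label{local}
\pm\tM(y)\preceq A\,s+\frac{d^2m}{\tau}\,s^2,\qquad A=dn\big(\tau\Delta+\tau^{-1}\|B'\|\big),\qquad\E A\le C\tau m .
\end{equation}

This bound is useful where $s$ is at most about $\tau^2$. To select that region, let $\phi=(1-s)^k\in\Sigma_k$. The identity $1-\phi=s\sum_{j<k}(1-s)^j$ and the binomial expansion of $(s+(1-s))^{k+1}=1$ show that
\begin{equation}\label{part}
0\preceq_k1-\phi\preceq_kks,\qquad(k+1)\,s\phi\preceq_{k+1}1 .
\end{equation}
Let $\pE$ be any level-$\ell$ pseudo-measure. Multiply~\eqref{local} by $\phi$ and use~\eqref{part}, which is legitimate because $k+d\le\ell$. We get
\[
|\pE[\phi\,\tM(y)]|\le\Big(A+\frac{d^2m}{\tau(k+1)}\Big)\pE s\le(A+d^2\tau m)\,\pE s .
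\]
The functional $p\mapsto\pE[(1-\phi)p]$ is a pseudo-measure of level $\ell-k\ge2t$. By~\eqref{part}, its mass is at most $k\,\pE s$. Lemma~\ref{add} gives
\[
|\pE[(1-\phi)\,\tM(y)]|\le k\Phi\,\pE s,\qquad\E\Phi\le C\tau^3m .
\]
Adding the two estimates shows that $b_J(\tM)\le A+d^2\tau m+k\Phi$. Since $k\le2\tau^{-2}$, the expectation is at most $C\tau m$.
\end{proof}

\begin{lemma}\label{rad}
If $C_0$ is large enough, each of~\eqref{condA} and~\eqref{condB} implies $\E\Psi^*(\tM)\le\eps\rho/2000$.
\end{lemma}

\begin{proof}
Both conditions imply
\begin{equation}\label{rho}
\rho\ge C_0\,\eps^{-2}\nu^{d-1}\log n .
\end{equation}
Write $\Pi=\Pi_\emptyset$ and $\Pi^{(a)}=\Pi+\Pi_{\{a\}}$, so that $\Pi^{(a)}$ acts by the identity in mode $a$. Then
\begin{equation}\label{PT}
\PT=\sum_a\Pi^{(a)}-(d-1)\Pi .
\end{equation}
The diagonal entries of $\PT$ are thus at most $d\nu^{d-1}$. Since $\PT$ is an orthogonal projection, the same bound holds for the absolute values of all its entries and for its squared row norms. By~\eqref{bern} and~\eqref{rho}, $\E\|\PT\tM\|_\infty\le CC_0^{-1/2}\eps\rho$.

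It remains to bound $\nu^d\,\E b_J(\tM)$ in~\eqref{dual}. Under~\eqref{condB}, Lemma~\ref{low} bounds it by $CC_0^{-1/2}\eps\rho$.

Under~\eqref{condA}, put $\tau=c_1\eps(\mu r)^{-d}$ and $k=\lceil\tau^{-2}\rceil$. We choose $c_1$ small first and $C_0$ large afterwards. If $\ell\ge4(k+d)$, Lemma~\ref{rel} applies and gives the bound $C\tau m\nu^d=Cc_1\eps\rho$. Otherwise $\ell\le C\tau^{-2}$, so that $n(n/\ell)^{d/2-1}\ge c\,\tau^{d-2}n^{d/2}$. Then~\eqref{condA} implies~\eqref{condB} with $c\,c_1^{d-2}C_0$ in place of $C_0$, and the previous paragraph applies.
\end{proof}

\subsection{Growth of the Objective}

We now prove Theorem~\ref{main}. After eliminating $\ten{E}$, program~\eqref{prog} minimizes the convex and coercive function
\[
f(\tL)=\|\tL\|_{(\ell)}+\lambda\|\PO(\ten{Y}-\tL)\|_1 .
\]
Put $\eta=\eps/20$, so that $\nu^{d/2}=2\eta\lambda\rho$. Fix any $\theta>0$ with $\theta\ge\|\tN_0\|_1$. Define
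\[
\psi_\omega(z)=|(\tX-\tL_0)_\omega-z|-|(\tX-\tL_0)_\omega|,\qquad
F(\tH)=\sum_{\omega\in\Omega}\psi_\omega(\tH_\omega),\qquad
G(\tH)=\sum_\omega\E\psi_\omega(\tH_\omega).
\]
Each $\psi_\omega$ is $1$-Lipschitz and vanishes at zero. Thus the expectations exist, and $\E F=\rho G$. We always have $\psi_\omega(z)\ge-|z|$, and $\psi_\omega(z)\ge|z|-2|(\tN_0)_\omega|$ when $(\ten{E}_0)_\omega=0$. Hence
\begin{equation}\label{pop}
G(\tH)\ge(1-2\gamma)\|\tH\|_1-2\theta .
\end{equation}

For $R>0$, let $V_R=\sup_{\Psi(\tH)\le R}|F(\tH)-\rho G(\tH)|$. Symmetrize, and apply contraction conditionally on $\Omega$ and $\tX$. By Lemma~\ref{rad},
\[
\E V_R\le4R\,\E\Psi^*(\tM)\le\eta\rho R/25 .
\]
By Lemma~\ref{sparse}, each summand of $F$ is bounded by $C\nu^{d-1}R$ on this ball. The sum of their variances is at most $\rho\|\tH\|_\infty\|\tH\|_1\le C\rho\nu^{d-1}R^2$.

Consider the radii $R=2^j\theta$ with $0\le j\le\lceil\log_2(4/\eta)\rceil$. There are $O(\log n)$ of them, because $1/\eps\le m\le n^d$. By Talagrand's inequality and~\eqref{rho}, with probability at least $1-n^{-10}$ we have $V_R\le\eta\rho R/4$ for all these radii. Call this event $\mathcal A_\theta$. On it,
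\[
|F(\tH)-\rho G(\tH)|\le\tfrac12\eta\rho\,(\Psi(\tH)+\theta)\qquad\text{whenever }\Psi(\tH)\le4\theta/\eta .
\]

If the adversary overwrites the set $\Lambda$, then $F(\tH)$ changes by at most $2\sum_{\omega\in\Lambda}|\tH_\omega|$. Condition~\eqref{budget} says that $w\nu^{d-1}\le c_0\eps\rho$. By Lemma~\ref{sparse}, the change is at most $\frac12\eta\rho\Psi(\tH)$ when $c_0$ is small. Together with Lemma~\ref{growth}, this gives
\begin{equation}\label{master}
\frac{f(\tL_0+\tH)-f(\tL_0)}{\lambda\rho}\ge G(\tH)-4\eta\|\tH\|_1+\eta\Psi(\tH)-\eta\theta
\qquad\text{whenever }\Psi(\tH)\le4\theta/\eta .
\end{equation}
On the sphere $\Psi(\tH)=4\theta/\eta$, the right side is at least $-2\theta+4\theta-\eta\theta\ge\theta$ by~\eqref{pop}. By convexity, the left side is also at least $\theta$ outside that sphere.

Now let $\tL=\tL_0+\tH$ be any tensor with
\begin{equation}\label{near}
f(\tL)\le f(\tL_0)+\eta\lambda\rho\,\theta=f(\tL_0)+\tfrac12\nu^{d/2}\theta .
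\end{equation}
Every minimizer qualifies. Then $\tH$ lies inside the sphere, and~\eqref{master} gives
\[
G(\tH)\le4\eta\|\tH\|_1+2\eta\theta .
\]
Comparison with~\eqref{pop} yields $0.8(1-2\gamma)\|\tH\|_1\le2.1\,\theta$, so
\begin{equation}\label{final}
\|\tL-\tL_0\|_1\le\frac{3\theta}{1-2\gamma}.
\end{equation}
If $\gamma=0$, then also $\|\tX-\tL\|_1-\|\tX-\tL_0\|_1=G(\tH)\le14\eta\theta\le\eps\theta$.

When $\tN_0\ne0$, the choice $\theta=\|\tN_0\|_1$ proves~\eqref{stable} and~\eqref{agn}. When $\tN_0=0$, the events $\mathcal A_{1/j}$ occur for infinitely many $j$ with probability at least $1-n^{-10}$. In that case~\eqref{final} forces every minimizer to equal $\tL_0$. \qed

\subsection{Proofs of Two Corollaries}

For Corollary~\ref{cor1}, take $\eps=1-2\gamma$ and $\ell=\max(d,\lfloor n^\delta\rfloor)$ in~\eqref{condA}. The size of the program is computed in the next section. For Corollary~\ref{cor2}, the set of $(\mu,r)$-incoherent tensors is closed, because the projections $P_a$ range over a compact set. So the minimum is attained at some $\tL_0$. Apply~\eqref{agn} with $\gamma=0$ and $\tN_0=\tX-\tL_0$.

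\section{Optimization Algorithm}\label{sec6}

Take as variables the values of $\pE$ on the monomials of degree at most $2\ell$. For each product $g$ of $j\le\ell$ generators, require the matrix $(\pE[g\,pq])_{p,q}$, indexed by monomials of degree at most $\ell-j$, to be positive semidefinite. Minimizing $\pE e+\lambda\|\PO(\ten{Y}-\pE x^\otimes)\|_1$ under these constraints is a semidefinite program of size $n^{O(\ell)}$ that represents~\eqref{prog}.

For rational input, the ellipsoid method~\cite{GLS} solves it to accuracy $\delta$ in time polynomial in $n^{\ell}$, the input length and $\log(1/\delta)$. To justify this, we exhibit a bounded, strictly feasible, nearly optimal point.

Start from a nearly optimal $\pE$, so that $\pE e\le f(0)+1$. Every monomial $p$ of degree between $2$ and $2\ell$ satisfies $\pm p\preceq_\ell d\,e$, which bounds its moment. The first moments can be made zero by averaging over the sign changes $x^a\mapsto\pm x^a$ whose signs have product one. Next add $\delta$ times the uniform distribution on $[-1/n,1/n]^{dn}$. This leaves $\pE x^\otimes$ unchanged, costs at most $\delta$, and adds a fixed positive definite rational matrix to each constraint matrix. Finally, the mass $\pE1$ occurs only in the corner entry of each matrix, with coefficient at least $n^{-\ell}$. By Schur complements, it can be capped at a number of polynomial bit length while keeping half of the margin of positivity.

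Approximate solutions suffice. If $\tN_0=0$, then by~\eqref{near} and~\eqref{final}, accuracy $\nu^{d/2}\theta/2$ in the objective gives error at most $3\theta/(1-2\gamma)$, with probability at least $1-n^{-10}$. Thus the running time is polynomial in the number of digits of $\tL_0$ requested.

\section{Lower Bounds}\label{sec7}

\subsection{Proof of Theorem~\ref{lower}(a)}

We use the construction of Grigoriev and Schoenebeck~\cite{Gri,Sch}, which was brought to tensor completion in~\cite{BM}.

If $m\le2dn$, then with probability tending to one some slice is unobserved. Changing the sign of that slice preserves the objective, so the minimizer cannot be $\tL_0$ alone. Assume therefore that $m>2dn$. Then $|\Omega|>dn$ with probability tending to one. Moreover $K=2d\ell\log n$ is at most $n$ if $c$ is small.

Identify $\omega$ with the set $\{(a,\omega_a):a\in[d]\}$ of $d$ vertices in $[d]\times[n]$. For $F\subseteq\Omega$, let $\partial F$ be the set of vertices covered an odd number of times. If $|F|=j$ and $|\partial F|\le j/\log n$, then $F$ covers at most $v=\lfloor(d+1/\log n)j/2\rfloor$ vertices. The probability that such an $F$ exists with $1\le j\le K$ is at most
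\[
\sum_{1\le j\le K}\binom{dn}{v}\binom{v^d}{j}\rho^j\le\sum_{1\le j\le K}\big(C\rho\,n^{d/2}j^{d/2-1}\big)^j\le0.05
\]
when $c$ is small. We may thus assume that
\begin{equation}\label{expand}
|\partial F|>|F|/\log n\qquad\text{for all }F\subseteq\Omega\text{ with }1\le|F|\le K .
\end{equation}

Let $\sigma\in\{\pm1\}^{[d]\times[n]}$, and write $\sigma^S=\prod_{i\in S}\sigma_i$. For $|S|\le2\ell$, set $\hE\sigma^S=1$ if $S=\partial F$ for some $F$ with $|F|\le K/2$, and $\hE\sigma^S=0$ otherwise. On sets of size at most $\ell$, the relation $\hE[\sigma^S\sigma^{S'}]=1$ is an equivalence relation. For transitivity, the symmetric difference of two witnesses has size at most $K$ and boundary at most $2\ell$. By~\eqref{expand}, its size is then at most $2\ell\log n\le K/2$. The moment matrix is therefore a direct sum of all-ones blocks, and it is positive semidefinite.

Define $\pE p=n^{d/2}\,\hE p(\sigma/\sqrt n)$. Under this substitution the generators become nonnegative constants, so $\pE$ is a level-$\ell$ pseudo-measure. The tensor $\tL'=\pE x^\otimes$ equals $1$ on $\Omega$. By~\eqref{lowernorm}, $\|\tL'\|_{(\ell)}\le n^{d/2}\le\|\tL_0\|_{(\ell)}$. It remains to check that $\tL'\ne\tL_0$.

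Suppose otherwise. Then every $\omega\in[n]^d$ equals $\partial F_\omega$ for some $F_\omega$ of size at most $d\log n$, and we may take $F_\omega=\{\omega\}$ for $\omega\in\Omega$. Let $o=(1,\dots,1)$, and let $o(a,i)$ be $o$ with its $a$-th coordinate replaced by $i$. Over $\mathbb F_2$, the sum
\[
F_\omega+(d-1)F_o+\sum_aF_{o(a,\omega_a)}
\]
has empty boundary and size at most $(d+2)d\log n\le K$. It is empty by~\eqref{expand}. So the sets $F_\omega$ span a space of dimension at most $dn$. This is impossible, since they include more than $dn$ distinct singletons. \qed

\subsection{Proof of Theorem~\ref{lower}(b)}

Put $k=n/(\mu r)$. Let $\tL_0$ be the indicator of $[k]^d$, and obtain $\tL'_0$ by changing the sign of the slice $\omega_1=1$. Both tensors are $(\mu,r)$-incoherent, and they differ in $k^{d-1}$ positions. In either model, let the random errors flip the sign at each of these positions with probability $\gamma$.

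The models can be coupled, with the same $\Omega$, so that they disagree at each such position with probability $1-2\gamma$. The expected number of observed disagreements is $(1-2\gamma)\rho k^{d-1}\le w/4$. By Markov's inequality, with probability at least $3/4$ the adversary can turn the first data set into the second. The two success probabilities therefore sum to at most $5/4$. \qed

\section{Conclusions}\label{sec8}

For bounded rank and coherence, exact robust completion of an arbitrary tensor is possible along the curve known for refuting random parity constraints. One family of convex programs attains the whole curve and cannot beat it by more than logarithmic factors.

Several questions remain. The power of $\mu r/\eps$ in~\eqref{condA} is unlikely to be optimal. The program needs upper bounds on $\mu r$ and $\gamma$ as input. The lower bound of Theorem~\ref{lower}(a) concerns this hierarchy, and hardness for general algorithms in the presence of errors is conjectural. Finally, the semidefinite programs are large, and we have not tested them numerically. It would be useful to obtain the same guarantees from spectral methods.

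\appendix

\section{Proofs of Lemmas~\ref{growth} and~\ref{sparse}}\label{appA}

\begin{proof}[Proof of Lemma~\ref{growth}]
Write $Px=(P_1x^1,\dots,P_dx^d)$. The substitution $x\mapsto Px$ sends every generator into $\Sigma_1$, because $\|P_ax^a\|^2\preceq_11$ and $(P_ax^a)_i^2\preceq_1\nu$. Hence it maps $\Sigma_\ell$ into itself.

Let $\pE$ be a level-$\ell$ pseudo-measure with $\pE x^\otimes=\tL_0+\tH$. Then $p\mapsto\pE p(Px)$ is one as well, and it represents $\Pi(\tL_0+\tH)=\tL_0+\Pi\tH$. Since $e(x)=e(Px)+s(x)$ and $\PTc\tL_0=0$,
\[
\pE e\ge\|\tL_0+\Pi\tH\|_{(\ell)}+\Gamma(\tH)\ge\|\tL_0\|_{(\ell)}-\|\Pi\tH\|_{(\ell)}+\Gamma(\tH).
\]
Each tensor $P_1e_{\omega_1}\otimes\cdots\otimes P_de_{\omega_d}$ is a product of unit vectors $u^a\in U_a$ times a scalar in $[0,\nu^{d/2}]$, or is zero. All generators are nonnegative at $(u^1,\dots,u^d)$, so a point mass shows that its norm is at most $\nu^{d/2}$. Therefore $\|\Pi\tH\|_{(\ell)}\le\nu^{d/2}\|\tH\|_1$. Taking the infimum over $\pE$ proves the lemma.
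\end{proof}

\begin{proof}[Proof of Lemma~\ref{sparse}]
Let $\tZ$ equal the sign of $\tH$ on $\Lambda$ and zero elsewhere. It suffices to show that $\Psi^*(\tZ)\le Cw\nu^{d-1}$.

The entries of $P_a$ are at most $\nu$ in absolute value, so $\|\Pi^{(a)}\tZ\|_\infty\le w\nu^{d-1}$. The squared row norms of $P_a$ are also at most $\nu$, so
\[
|(\Pi\tZ)_\omega|\le\frac{\nu^{d-2}}2\sum_{\omega'\in\Lambda}\Big((P_1)^2_{\omega_1\omega'_1}+(P_2)^2_{\omega_2\omega'_2}\Big)\le w\nu^{d-1}.
\]
By~\eqref{PT}, $\|\PT\tZ\|_\infty\le2dw\nu^{d-1}$. If $a\ne a'$ belong to $J$, then~\eqref{amgm} and~\eqref{basic} give
\[
\pm2\tZ(y)\preceq\sum_{\omega\in\Lambda}\Big((y^a_{\omega_a})^2+(y^{a'}_{\omega_{a'}})^2\Big)\preceq\frac{2dw}{\nu}\,s .
\]
Thus $b_J(\tZ)\le dw/\nu$, and~\eqref{dual} completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{low}}\label{appB}

Put $h=\lfloor d/2\rfloor$. If $d$ is even, split the modes into two groups of size $h$, each meeting $J$. Let $u,v$ be the tensor products of the $y^a$ in the two groups, and let $R$ be the corresponding $n^h\times n^h$ unfolding of $\tM$. Then $\tM(y)=u^\top Rv$, and $\|u\|^2,\|v\|^2\preceq d\nu^{-h}s$ by~\eqref{basic}. Hence $b_J(\tM)\le d\nu^{-d/2}\|R\|$, and~\eqref{bern} gives the claim.

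If $d$ is odd, we use the Cauchy--Schwarz rearrangement of~\cite{BM,PS}. Assume that $1\in J$, and split the other modes into two groups of size $h$, with tensor products $u,v$. Then $\tM(y)=\sum_iy^1_i\,u^\top R_iv$, where $R_i$ is the $i$-th mode-$1$ slice arranged as an $n^h\times n^h$ matrix. Put $W=\sum_iR_i\otimes R_i^\top$. One of the two groups meets $J$, so
\[
\sum_i(u^\top R_iv)^2=(u\otimes v)^\top W(v\otimes u)\preceq\|W\|\,\|u\|^2\|v\|^2\preceq d\nu^{-2h}\|W\|\,s .
\]
For every $\alpha>0$ it follows that $\pm2\tM(y)\preceq d\,(\alpha\nu^{-1}+\alpha^{-1}\nu^{-2h}\|W\|)\,s$. Optimizing gives $b_J(\tM)\le d\nu^{-d/2}\|W\|^{1/2}$. It remains to prove that $\E\|W\|\le C\rho n^{d/2}\log n$.

The terms of $W$ that use the same entry of $\tM$ twice sum to $\sum_{j,k}\big(\sum_i(R_i)^2_{jk}\big)\,e_je_k^\top\otimes e_ke_j^\top$. This is a weighted permutation matrix. Its norm is $\max_{j,k}\sum_i(R_i)_{jk}^2$, which has expectation at most $C(\rho n+\log n)$.

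By~\eqref{dec}, the other terms contribute at most $4\E\|\sum_iR_i\otimes(R'_i)^\top\|$, where $R'$ is an independent copy. Condition on $R'$ and apply~\eqref{bern} to the summands $(R_i)_{jk}\,e_je_k^\top\otimes(R_i')^\top$. The conditional expectation is at most
\[
C\sqrt{\rho n^h\log n}\;\max\Big(\Big\|\sum_i(R_i')^\top R'_i\Big\|,\Big\|\sum_iR_i'(R'_i)^\top\Big\|\Big)^{1/2}+C\log n\,\max_i\|R'_i\| .
\]
The two square roots under the maximum are the norms of the matrices obtained by stacking the $R_i'$ vertically and horizontally. By~\eqref{bern}, each has expectation at most $C\sqrt{\rho n^{h+1}\log n}$. Likewise,
\[
\E\max_i\|R_i'\|\le C\big(\sqrt{\rho n^h\log n}+\log n\big)\le C\rho n^{d/2}.
\]
Since $h+\frac12=d/2$, the required bound follows. \qed

\section{Proof of Lemma~\ref{add}}\label{appC}

We use the Kikuchi matrices of~\cite{WAM,GKM} with a diagonal reweighting in the spirit of~\cite{HKM}. Weighting by second moments of row sums avoids any pruning of rows or edges.

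\emph{Step 1: passage to the hypercube.} Let $\sigma\in\{\pm1\}^{[d]\times[n]}$. Consider the linear functionals $\hE$ on functions of $\sigma$ of degree at most $4t$ such that $\hE1\le1$ and $\hE q^2\ge0$ whenever $\deg q\le2t$. Each defines a semi-inner product in which the monomials of degree at most $2t$ have norm at most one. Let $\Phi=\sup_{\hE}|\hE\tM(\sigma)|$.

Given a level-$2t$ pseudo-measure, set $\hE\sigma^S=\pE y^S$. For multilinear $q$ of degree at most $2t$, the multilinear reduction of $q^2$, evaluated at $y$, equals
\[
\sum_S\big(\partial_Sq(y)\big)^2\prod_{i\in S}(1-y_i^2),
\]
where $\partial_S$ is the mixed partial derivative. To see this, compute $\E q(\sigma)^2$ for independent signs with means $y_i$, expanding $q$ around $y$. By~\eqref{basic}, this polynomial lies in $\Sigma_{2t}$. So $\hE q^2\ge0$, and scaling gives $|\pE\tM(y)|\le\Phi\,\pE1$.

\emph{Step 2: a weighted bound.} Let $G_j$ be symmetric $N\times N$ matrices with absolute row sums $\varrho_j(p)=\sum_q|G_j(p,q)|$. Put $\bar\varrho=N^{-1}\sum_{j,p}\varrho_j(p)^2$. For independent uniform signs $\xi_j$, we claim that
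\begin{equation}\label{kh}
\E\sup_{\|v_p\|\le1}\Big|\sum_j\xi_j\sum_{p,q}G_j(p,q)\langle v_p,v_q\rangle\Big|\le2N\sqrt{2\bar\varrho\log(2N)} .
\end{equation}
We may assume $\bar\varrho>0$. Let $\Theta$ be diagonal with $\Theta_{pp}=\bar\varrho+\sum_{j,q}|G_j(p,q)|\varrho_j(q)$. Its trace is $2N\bar\varrho$. By Cauchy--Schwarz,
\[
\sum_j\|G_jz\|^2\le\sum_{j,q}\varrho_j(q)\sum_p|G_j(q,p)|z_p^2\le z^\top\Theta z .
\]
Also $\|\Theta^{-1}\|\le1/\bar\varrho$. Hence the matrices $\widetilde G_j=\Theta^{-1/2}G_j\Theta^{-1/2}$ satisfy $\|\sum_j\widetilde G_j^2\|\le1/\bar\varrho$. The supremum in~\eqref{kh} is at most $\|\sum_j\xi_j\widetilde G_j\|\operatorname{Tr}\Theta$. The version of~\eqref{bern} for uniform signs proves the claim.

\emph{Step 3: Kikuchi matrices.} Put $h=\lfloor d/2\rfloor$, and consider the $2hn$ vertices of the last $2h$ modes. Let $N=\binom{2hn}{t}$, so that $\log N\le Ct\log n$. Regard $A\in[n]^{2h}$ as a set of $2h$ of these vertices. Let $K_A$ be the $0/1$ matrix, indexed by $t$-subsets, with a one at $(S,S')$ exactly when $S\triangle S'=A$.

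Row $S$ contains a single one if $|S\cap A|=h$, and is zero otherwise. The fraction $\pi$ of nonzero rows is
\[
\pi=\binom{2h}h\binom{2hn-2h}{t-h}\Big/\binom{2hn}t,\qquad c\,(t/n)^h\le\pi\le C(t/n)^h .
\]
Moreover, $\sum_{S,S'}K_A(S,S')\sigma^S\sigma^{S'}=\pi N\sigma^A$.

If $d=2h$, condition on $\Omega$ and apply~\eqref{kh} to the matrices $K_\omega$ with $\omega\in\Omega$. Here $\bar\varrho=\pi|\Omega|$, so
\[
\E\Phi\le C\sqrt{mt\log n/\pi}\le CmM^{-1/2}.
\]

If $d=2h+1$, write $\tM(\sigma)=\sum_i\sigma^1_iq_i$ with $q_i=\sum_A\tM_{i,A}\sigma^A$. By Cauchy--Schwarz, $(\hE\tM(\sigma))^2\le n\,\hE\sum_iq_i^2$. Separating the diagonal terms and applying~\eqref{dec} gives
\[
\E\Phi^2\le nm+4n\,\E\sup_{\hE}\Big|\sum_{i,A,A'}\tM_{i,A}\,\tM'_{i,A'}\,\hE[\sigma^A\sigma^{A'}]\Big|,
\]
where $\tM'$ is an independent copy of $\tM$. Condition on $\Omega$ and $\tM'$. Apply~\eqref{kh} to the $N^2\times N^2$ matrices
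\[
G_{i,A}=K_A\otimes\sum_{A'}\tM'_{i,A'}K_{A'},\qquad(i,A)\in\Omega,
\]
with the vectors $v_{(S,S')}=\sigma^S\sigma^{S'}$. The form in~\eqref{kh} is then $\pi^2N^2$ times the sum above.

Row $(S,S')$ of $G_{i,A}$ vanishes unless $|S\cap A|=h$. In that case its absolute sum counts the $A'$ with $\tM'_{i,A'}\ne0$ and $|S'\cap A'|=h$. This count is binomial, with mean at most $\binom{2h}h\rho\,t^hn^h\le CD\pi$. Therefore $\E\bar\varrho\le Cm\pi(D\pi+D^2\pi^2)$. Using $m=nD$ and $h-\frac12=\frac d2-1$, we conclude that
\begin{align*}
\frac{\E\Phi^2}{m^2}&\le\frac1D+\frac{Cn}{m^2\pi^2}\sqrt{m\pi(D\pi+D^2\pi^2)\,t\log n}\\
&\le\frac1D+\frac{C(n/t)^{d/2-1}\sqrt{\log n}}{D}+C\sqrt{\frac{(n/t)^{h-1}\log n}{D}}\ \le\ CM^{-1/2}.
\end{align*}
Hence $\E\Phi\le CmM^{-1/4}$ for both parities of $d$. \qed

\end{document}
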